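# THE PRICE OF INDEPENDENT COSTS: THE TREE-SEARCH ALGORITHM ON ORIENTABLE AND NON-ORIENTABLE SURFACES

Claude

*Autonomous unpublished manuscript*

Hassin's tree-search algorithm for minimum cost flow assumes independent costs, meaning that no cycle has cost zero. This can be arranged by a perturbation. We ask whether polynomially bounded integer costs can be perturbed in advance so that the number of iterations stays polynomial for all flow bounds and all starting potentials. For the networks on a fixed closed surface, this is always possible if and only if the surface is orientable. On suitable Möbius grids with at most $n$ nodes, every independent cost vector requires at least $2^{n^{1/41}}$ iterations for some bounds and some start. On the same grids, independent integer costs must have an entry of absolute value at least $2^{n^{1/41}}$.

*Key words:* Minimum Cost Network Flow, Tree-Search Algorithm, Perturbation, Nonzero Circulation, Orientability.

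Consider a network $(N,A)$ with $n$ nodes and $m$ arcs, the circulation problem

$$\text{(P)}\qquad \min\{cx:\ x \text{ is a circulation},\ d\le x\le k\},$$

and its dual

$$\text{(D)}\qquad \max_U \sum_{(i,j)\in A}\min\{d_{ij}V_{ij},\,k_{ij}V_{ij}\},\qquad V_{ij}=c_{ij}-U_i+U_j .$$

Hassin [8] solves (D) by repeatedly raising the potentials $U_i$ on a *best improving set* of nodes. Suppose the costs are *independent*, that is, no simple cycle has cost zero when backward arcs are counted negatively. Then this set can be found by searching a forest, with no minimum cut computation. Independence is assumed in [8] on the ground that a perturbation achieves it.

In this paper we ask what the perturbation does to the number of iterations. Let $\beta(c)$ be the largest number of iterations over all feasible finite bounds and all starting potentials. This is the relevant measure when one network is reoptimized under changing bounds. For polynomially bounded integer costs, $\beta(c)$ is polynomial. *Can such costs always be made independent while $\beta$ remains polynomial?*

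Zadeh [13] constructed particular costs and bounds on which primal–dual methods are exponential (see also [5, 11]). Brunsch et al. [2] showed that the successive shortest path method is polynomial in expectation if the costs are perturbed at random after the bounds are fixed. Extensions of Hassin's algorithm are studied in [7]. None of these results concerns the best choice of independent costs.

Independent costs also occur in complexity theory, under the name of weights with nonzero circulation. Polynomially bounded integer ones are known for planar graphs [1, 12], for bounded orientable genus [4], and for graphs excluding a fixed single-crossing minor [3]. The closest negative result is due to Kane, Lovett and Rao [9]: independent costs on $K_{n,n}$ with values in an abelian group require a group of order at least $2^{n/2-2}$. It concerns dense graphs, and bounds the size of the costs rather than the number of iterations.

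We show that on a fixed surface the answer is decided by orientability. The positive half (Theorem 1) follows from the known constructions. Our main result is the negative half (Theorem 2): *every* independent real cost vector on a large Möbius grid contains a deep copy of Zadeh's network. It also follows that the constructions of [1, 3, 4, 12] cannot be extended to the projective plane, and hence not to all classes with an excluded minor.

## 1. Notation and terminology

We take $A\subseteq N\times N$, without loops. Paths and cycles may use arcs in either direction, and an arc used backwards contributes $-c_{ij}$ to the cost. Replacing $c$ by the reduced costs $V$ of some potentials changes the cost of no cycle, and can make any given forest have zero costs. We call this *normalizing* on the forest.

Bounds are finite and may have either sign, and (P) is assumed feasible. For given potentials, the modified bounds $(a_{ij},b_{ij})$ are $(d_{ij},d_{ij})$, $(d_{ij},k_{ij})$ or $(k_{ij},k_{ij})$, according as $V_{ij}$ is positive, zero or negative. For $M\subseteq N$ with complement $M'$, put

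$$I(M)=a(M',M)-b(M,M'),$$

where $f(S,T)$ is the sum of $f$ over the arcs from $S$ to $T$.

The algorithm stops if no set has $I(M)>0$. Otherwise it takes the smallest set maximizing $I$, and raises its potentials equally until some nonzero reduced cost becomes zero. That arc is said to *block*. This description makes sense whether or not the costs are independent.

A vector $x$ is *compatible* with $U$ if $a\le x\le b$. The *excess* of a node is its inflow less its outflow. Nodes of positive excess are *sources*, and nodes of negative excess are *sinks*.

## 2. Counting iterations

Let $U^1,U^2,\dots$ be the successive potentials, and let $M_r$ be the set raised in iteration $r$. The first lemma is the classical primal–dual argument [6].

Take any $x^0$ compatible with $U^1$. Obtain $x^r$ from $x^{r-1}$ by sending as much flow as possible along paths from sources to sinks, staying compatible with $U^r$ and reversing the sign of no excess.

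**Lemma 1.** *The algorithm stops at $U^r$ if and only if $x^r$ has no source. Otherwise $M_r$ is the set of nodes reachable from the sources of $x^r$ by paths on which more flow can be sent compatibly with $U^r$. This set contains no sink, and $x^r$ is compatible with $U^{r+1}$.*

**Proof.** For any set $S$, the value $I(S)$ is at most the net inflow of $x^r$ into $S$, and so at most the total excess of the sources. Equality holds throughout exactly when $S$ contains all sources and no sink, $x^r=b$ on arcs leaving $S$, and $x^r=a$ on arcs entering $S$. The reachable set is the smallest set with these properties.

Raising it lowers $V$ on the arcs leaving it. On such an arc either $V\le0$ and $x^r=k$, or $x^r=d$ and $V$ stays nonnegative. Entering arcs are symmetric. Hence compatibility is preserved. ∎

**Lemma 2.** *If the costs of simple paths take $\nu$ distinct values, then $\beta(c)\le m(n^2\nu+1)$.*

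**Proof.** Let $t_r$ be the sum of the step lengths before iteration $r$. If $x^r\ne x^{r-1}$, then flow was sent from a source $i$ to a sink $j$ along a simple path $P$ with zero reduced costs. Node $i$ was in all the earlier sets and node $j$ in none, so

$$c(P)=U^r_i-U^r_j=t_r+U^1_i-U^1_j .$$

Since $t_r$ is strictly increasing, this happens for at most $n^2\nu$ values of $r$.

While $x^r$ does not change, the sets $M_r$ can only grow, by Lemma 1. During such a period each reduced cost moves monotonically, so each arc blocks at most once. ∎

For lower bounds we use the minimum cost $C(f)$ of a flow of value $f$ between two nodes. We call this convex function the *cost curve*.

**Lemma 3.** *Suppose that for some integer bounds, flows from $y$ to $z$ of value $f$ exist exactly for $0\le f\le F$. Suppose that $C$ is linear on each interval $[f-1,f]$, $f=1,\dots,F$, with slopes $w_1<\dots<w_F$. Then $\beta(c)\ge F-1$.*

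**Proof.** Let $U^1$ be an optimal dual solution for these bounds. Now add to both bounds a flow of $F$ units along a path from $z$ to $y$. The new problem is feasible. Run the algorithm on it from $U^1$, taking as $x^0$ the old optimal circulation plus this path flow.

The only source is $y$ and the only sink is $z$. Hence each $x^r$, less the path flow, is a flow from $y$ to $z$ of some value $f_r$ within the old bounds.

A vector compatible with $U$ minimizes $Vx$ within the bounds, and a flow of value $f$ has $Vx=cx-(U_y-U_z)f$. So, with $\tau_r=U^r_y-U^r_z$, both $\tau_r$ and $\tau_{r+1}$ are subgradients of $C$ at $f_r$. For the same reason $\tau_1\le w_1$, and the last $\tau_r$ is at least $w_F$.

For each integer $f$ with $0<f<F$, a number strictly between $w_f$ and $w_{f+1}$ lies in some interval $[\tau_r,\tau_{r+1}]$. It is a subgradient only at $f$, so $f_r=f$. Thus there are at least $F-1$ iterations. ∎

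## 3. Orientable surfaces

The vector $w$ below combines area and homology, as in [4, 12].

**Theorem 1.** *Let the network be embeddable in the orientable surface of genus $g$, and let $\nu$ be as in Lemma 2. There is an integer vector $w$, depending only on the network, such that for all sufficiently small $\epsilon>0$ the costs $c+\epsilon w$ are independent and*

$$\beta(c+\epsilon w)\le 3\nu\,(n+1)^{2g+7}.$$

**Proof.** Constructing $w$ on each component separately, we may assume a connected network with a cellular embedding of genus $g$. Take a spanning tree, and a spanning tree of the dual graph using none of its arcs. There remain $2g$ arcs. Orient the faces coherently and call one of them the root. A cost vector vanishing on the first tree can be prescribed freely on the $2g$ arcs and on the boundaries of the non-root faces, by solving from the leaves of the dual tree.

Let $w^0$ be zero on the $2g$ arcs and give every non-root face cost 1. Its entries have absolute value at most $m$. For $1\le i\le2g$, let $w^i$ be 1 on the $i$th of these arcs, and zero on the others and on all faces. Its entries are $0,\pm1$, and $w^1,\dots,w^{2g}$ form a cohomology basis. Put

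$$w=\sum_{i=1}^{2g}(n+1)^{i-1}w^i+(n+1)^{2g}w^0 .$$

Suppose a simple cycle has $w$-cost zero. Its $w^i$-costs, $i\ge1$, have absolute value at most $n$, so they all vanish, and then its $w^0$-cost vanishes too. But the cycle is then null-homologous, and bounds a nonempty set of non-root faces. Its $w^0$-cost is plus or minus their number, a contradiction. Thus $w$ is independent, and so is $c+\epsilon w$ for small $\epsilon$.

The entries of $w$ have absolute value at most $W=(m+1)(n+1)^{2g}$. So the perturbed path costs take at most $2nW\nu$ values, and Lemma 2 gives the bound. ∎

## 4. Alternating walls

Let $q=2L+1$. Take nodes $[j,i]$ for $1\le j\le q$ and $1\le i\le4$, with the following edges:

- for odd $j$, the three edges of the path $[j,1],[j,2],[j,3],[j,4]$;
- for even $j$, the three edges of the path $[j-1,2],[j,2],[j,3],[j+1,3]$, and the two edges $[j-1,4][j,4]$ and $[j,1][j+1,1]$.

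These edges form a tree. For each $j$ add a path $S_j$ from $[j,4]$ to $[j,1]$, called a *strand*. The strands are disjoint and meet the tree only at their ends. A subdivision of this graph in the network is a *wall of order $q$*.

Let $D_j$ be the cost of the cycle formed by $S_j$ and the tree, in the direction of $S_j$. The wall is *alternating* if

$$(-1)^{j-1}D_j>\sum_{l>j}|D_l|,\qquad j=1,\dots,q. \tag{1}$$

The next lemma is Zadeh's doubling argument [13], in the recursive form of [5].

**Lemma 4.** *If the network contains an alternating wall of order $2L+1$, then $\beta(c)\ge2^L-1$.*

**Proof.** Normalize on the tree, so that $S_j$ costs $D_j$. This shifts all slopes of a cost curve by one constant. To give a path *capacity* $F$ means to allow on each of its arcs between 0 and $F$ units in the direction of the path. Unused arcs have both bounds zero.

For $j=q,q-2,\dots,1$ we construct a subnetwork $H_j$ from $[j,1]$ to $[j,3]$. Its cost curve will be as in Lemma 3, with $F=2^{(q-j)/2}$ and with slopes of absolute value at most $\sum_{l\ge j}|D_l|$. Let $H_q$ be the path $[q,1],[q,2],[q,3]$ with capacity 1.

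Suppose $H_{j+2}$ has been constructed, with maximum flow $F$. Write $y,v,z,u$ for $[j,1],[j,2],[j,3],[j,4]$. Join $u$ to $[j+2,1]$ through $S_{j+1}$, and join $[j+2,3]$ to $v$ through the tree, both with capacity $F$. This gives a network from $u$ to $v$. Its cost curve $C'$ has the slopes of $H_{j+2}$ increased by $D_{j+1}$. By (1) these are all negative.

To obtain $H_j$, give capacity $F$ to the tree paths $yv$, $uz$, $vz$, and to the reversed strand $S_j$ from $y$ to $u$. Consider a flow of value $f$ with $\alpha$ units on $yv$ and $\alpha'$ units on $uz$. Its cost is

$$-D_j(f-\alpha)+C'(f-\alpha-\alpha'),$$

which increases with both $\alpha$ and $\alpha'$. The capacities force $0\le f\le 2F$ and $\alpha,\alpha'\ge\max\{0,f-F\}$, and these least values are feasible. Hence

$$C(f)=\begin{cases}-D_jf+C'(f), & 0\le f\le F,\\ -D_jF+C'(2F-f), & F\le f\le 2F.\end{cases}$$

Each slope $w$ of $C'$ gives the slopes $w-D_j<0$ and $-w>0$. These $2F$ slopes are distinct and obey the stated bound. Finally, apply Lemma 3 to $H_1$. ∎

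## 5. The Möbius grid

The *Möbius grid* with $2h$ rows and $\ell$ columns has the nodes $(x,y)$ with $x\in\{1,\dots,\ell\}$, $y\in\mathbb Z+\frac12$ and $|y|<h$. Nodes at distance 1 are joined, and $(\ell,y)$ is joined to $(1,-y)$. The arcs are oriented arbitrarily.

**Theorem 2.** *There is a constant $\kappa$ such that the following holds for all sufficiently large $L$. Let $c$ be any independent real costs on a Möbius grid with at least $\kappa L^7$ rows and $\kappa L^{33}$ columns. Then the grid contains an alternating wall of order $2L+1$. In particular $\beta(c)\ge2^L-1$.*

We first choose a rectangle whose cycle costs can be imitated elsewhere in the grid. This is in the spirit of the homogeneous walls of Robertson and Seymour [10]. We draw a wall in the rectangle and send its strands on excursions around the strip, which can be made with either sign. Finally we select the excursions by the pigeonhole principle for subset sums.

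### 5.1. Tracks and switches

Put

$$q=2L+1,\qquad R_s=q(q+1-s)\quad(0\le s\le q),\qquad K=2q^2R_0+1,$$

$$B=4(q+1)K,\qquad Y=BR_0,\qquad Y'=Y+q+4 .$$

Divide the rows with $|y|<Y$ into $B$ *bands* of $2R_0$ consecutive rows. The middle $2q$ rows of each band are *central*. The reflection $y\mapsto-y$ takes bands to bands and central rows to central rows.

A *box* is the subgrid on $4q+1$ consecutive columns and the rows $|y|<Y'$. Let $E$ be its number of arcs. Its unit squares, fewer than $E$ in number, are *cells*. The *value* of a cell is the cost of its clockwise boundary. A *block* consists of the columns of a box and $2Y$ further columns on each side.

A *register* is a triple consisting of a central row, a position of a cell in a box, and an index in $\{\pm1,\dots,\pm E\}$. We require $h\ge3Y'$, and room for $4K+1$ disjoint blocks per register. Now $Y'=O(q^7)$, $E=O(q^8)$, and there are $O(q^{22})$ registers. So $O(q^7)$ rows and $O(q^{33})$ columns suffice.

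For each $y$ with $|y|<Y$ we lay a *track* from column 1 to column $\ell$. Track $y$ follows row $y$, except in blocks modified as follows.

Let a track $y_0$ be given, and a cell of the block's box with lower side in row $y_1$. In the $2Y$ columns before the box, shift the tracks $y\le y_0$ by $y_1-y_0$ rows, and the tracks $y>y_0$ by $y_1-y_0+1$ rows. Each track moves in a column of its own, the highest first for an upward shift and the lowest first for a downward shift. The tracks cross the box horizontally and are shifted back after it. They remain disjoint.

Track $y_0$ now follows the lower side of the cell, and the row above it is free. We call the cell a *switch* of this track. Turning it *on* replaces the lower side by the other three sides, which adds the value of the cell to the cost of the track.

### 5.2. The choice of a box

Registers will collect switches. A band is *full* if some register of one of its rows holds $4K+1$ switches.

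*Step 1:* Let all registers be empty, and take the leftmost block.

*Step 2:* Consider each register of a band which is not full, and the cell of the current box in that register's position. The *gap* of the register is the distance from the value of this cell to the set of $\{0,\pm1\}$-combinations of the values of the register's switches.

*Step 3:* Choose a register with the largest gap, and call this the gap of the block. Make the cell a switch of the register's track, and put it in the register.

*Step 4:* Stop if $B/2$ bands are full. Otherwise take the next block and go to Step 2.

No register receives more than $4K+1$ switches, so the blocks suffice. Let $\eta$ be the smallest gap of a processed block, and fix a block attaining it. From now on *the box* is the box of this block. Discard its switch and straighten the tracks in this block.

Number the columns of the box from $-2q$ to $2q$, and normalize on a spanning tree of the box. Let $G$ be the set of integer combinations of the values of its cells, with coefficients of absolute value at most $E$. The cost of an arc of the box is now zero or, up to sign, the sum of the values of the cells inside its fundamental cycle. Therefore

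$$\text{distinct arcs of the box, traversed in any directions, have total cost in } G. \tag{2}$$

For $|y|<Y$, *lane* $y$ starts at the node $(2q,y)$ of the box. It follows track $y$ to the last column, crosses to the first column, and follows track $-y$ to the node $(-2q,-y)$ of the box. The lanes are disjoint. Those starting in one band form a *bundle*, and those starting in central rows are *central*. A *setting* of a lane or bundle specifies which of its switches are on.

**Lemma 5.** (a) *At least $B/4$ bundles are* rich: *they contain a central lane with $4^K$ settings whose costs differ pairwise by at least $\eta$.*

(b) *At least $B/2$ bundles are* adjustable: *each of their central lanes has a* rest setting *such that, for every $\xi\in G$, some setting has cost within $E^2\eta$ of the rest cost plus $\xi$.*

**Proof.** (a) Two different subsets of a register have total values at least $\eta$ apart. To see this, take the latest switch on which they differ, and recall that its gap was at least $\eta$.

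A full band has a register which received $4K+1$ switches. At least $2K$ of these lie on the same side of the box, and so belong to one central lane. Thus each of the $B/2$ full bands gives a rich bundle. A bundle uses the tracks of only two bands, so it arises at most twice.

(b) At least $B/2$ bands were not full when the chosen block was processed. For each of them take the bundle which follows its tracks to the left of the box. Consider a register of such a band, and let $a$ be the value of the cell of the box in its position. There are disjoint sets $X^+,X^-$ of its switches, all to the left of the box, with

$$|\operatorname{value}(X^+)-\operatorname{value}(X^-)-a|\le\eta .$$

In the rest setting, turn on $X^-$ for each register of positive index and $X^+$ for each register of negative index. All other switches are off. Exchanging the two sets in one register changes the cost of the lane by $a$ or $-a$ respectively, with error at most $\eta$. The lane has $E$ registers of each sign for each cell, so any $\xi\in G$ is obtained with at most $E^2$ exchanges. ∎

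### 5.3. Fingers

For $1\le j\le q$, let *ring* $j$ be the boundary of the rectangle

$$|x|\le q+1-j,\qquad |y|\le Y'-j+\tfrac12$$

in the box, traversed counterclockwise. Put $[j,i]=(q+1-j,\ Y+i-\frac12)$. The tree of Section 4 then consists of grid edges. Let $S_j$ be the part of ring $j$ from $[j,4]$ to $[j,1]$. This is a wall of order $q$, whose strands we now reroute.

Take a bundle whose band is centred at height $p$, and integers $s,t$ with $1\le s\le q$ and $|t|+s\le R_0$. A *right finger* of *order* $s$ and *centre* $t$ in this bundle changes each strand $S_j$ with $j\le s$. Put

$$r=s-j,\qquad y^\pm=p+t\pm(r+\tfrac12).$$

The part of the right side of ring $j$ between rows $y^-$ and $y^+$ is replaced by the following route.

1. Go along row $y^-$ to column $2q$, and follow lane $y^-$ to $(-2q,-y^-)$.
2. Go to column $-2q+r$, down to row $-y^+$, and back to $(-2q,-y^+)$.
3. Follow lane $y^+$ backwards, and return along row $y^+$ to ring $j$.

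The strands remain disjoint. Indeed, the new route crosses the rings $j'<j$ only inside their removed parts. The turns in item 2 are nested, and lie in columns $x\le-q-1$, outside all rings.

The half-turn $(x,y)\mapsto(-x,-y)$ of the box preserves each ring with its direction, and *exchanges the two ends of each lane*. Applying it to the parts of a right finger which lie in the box gives a *left finger*. Here each strand uses the same two lanes as in the right finger, in the opposite directions.

On either side of the box, fingers in different bundles occupy different rows. So we still have a wall after inserting any fingers, at most one in each bundle, with any settings.

For a setting of the bundle, let $\lambda(y)$ be the cost of lane $y$. Define the vector of the bundle by

$$f(t)=\lambda(p+t-\tfrac12)-\lambda(p+t+\tfrac12),\qquad |t|<R_0 .$$

The lanes of a right finger contribute $\lambda(y^-)-\lambda(y^+)=\sum_{|t'-t|\le r}f(t')$ to the cost of $S_j$. Those of a left finger contribute the negative of this.

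A *combination* consists of between 1 and $K$ distinct bundles, each with a setting and a sign. Its vector $v$ is the signed sum of their vectors, and we denote the combination also by $v$. To *apply* it with order $s$ and centre $t$, insert a right finger in each positive bundle and a left finger in each negative one. Its lanes then contribute

$$\sum_{|t'-t|\le s-j}v(t') \tag{3}$$

to $D_j$ for $j\le s$, and nothing for $j>s$.

### 5.4. The choice of combinations

Put $\|v\|_s=\max\{|v(t)|:|t|<R_s\}$ and $\delta_0=\infty$. For $s=1,\dots,q$, call a combination a *candidate at stage $s$* if it uses no bundle of $v_1,\dots,v_{s-1}$ and satisfies $\|v\|_{s-1}\le\delta_{s-1}$. Let $v_s$ be a candidate maximizing $\|v\|_s$, and put

$$\gamma_s=\|v_s\|_s,\qquad \delta_s=2^{-q}\gamma_s .$$

There are finitely many candidates. The next lemma, applied to $s-1$, shows that there is at least one. Clearly

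$$\gamma_{s+1}\le\delta_s=2^{-q}\gamma_s . \tag{4}$$

For the moment some $\gamma_s$ may be zero.

**Lemma 6.** *Let $0\le s\le q$. Take any $K$ bundles not used by $v_1,\dots,v_s$, with any settings. Some combination of these bundles, with these settings, has $\|v\|_s\le\delta_s$.*

**Proof.** Associate with each subset of the $K$ bundles the sum of its vectors. We claim that for $0\le r\le s$ there are at least $2^{K-2qR_0r}$ subsets whose sums differ pairwise by at most $\delta_r$ in $\|\cdot\|_r$. This is trivial for $r=0$.

Take such a family for $r-1$. The difference of two distinct members is a candidate at stage $r$, and so has $\|\cdot\|_r\le\gamma_r$. Hence each coordinate with $|t|<R_r$ ranges, over the family, within an interval of length $\gamma_r$. Cover each of these fewer than $2R_0$ intervals by $2^q$ intervals of length $\delta_r$. Some choice of one small interval per coordinate retains at least a fraction $2^{-2qR_0}$ of the family. This proves the claim.

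Since $K>2q^2R_0$, two subsets remain for $r=s$. Their difference is the required combination. ∎

**Lemma 7.** $\eta\le2\delta_q$.

**Proof.** Suppose not. The combinations $v_1,\dots,v_q$ use at most $qK$ bundles, and $B/4=qK+K$. So there are $K$ unused rich bundles.

The cost of a central lane enters some coordinate with $|t|<q=R_q$. Hence each rich bundle has $4^K$ vectors which differ pairwise by more than $2\delta_q$ in $\|\cdot\|_q$. At most one of them lies within $\delta_q$ of any given vector.

As $4^K>3^K$, we can set the $K$ bundles one after another so that each new vector is farther than $\delta_q$ from all $\{0,\pm1\}$-combinations of the earlier ones. Then every combination of these bundles has $\|v\|_q>\delta_q$, contrary to Lemma 6. ∎

### 5.5. Proof of Theorem 2

For each $s$ choose $t_s$ with $|t_s|<R_s$ and $|v_s(t_s)|=\gamma_s$. Reversing all signs of $v_s$ if necessary, we may assume that

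$$v_s(t_s)=(-1)^{s-1}\gamma_s .$$

Apply $v_s$ with order $s$ and centre $t_s$. By (3) its lanes contribute $(-1)^{s-1}\gamma_s$ to $D_s$, and nothing to $D_j$ for $j>s$. For $j<s$, the sum (3) has fewer than $2q$ terms, all with $|t'|<R_s+q=R_{s-1}$. So the contribution to $D_j$ has absolute value at most $2q\delta_{s-1}\le2q\delta_j$.

Next take $K$ unused adjustable bundles. Put their central lanes in the rest settings; the other lanes have no switches. By Lemma 6, some combination $v_*$ of these bundles has $\|v_*\|_q\le\delta_q$. Apply it with order $q$ and centre 0. Its lanes contribute at most $2q\delta_q$ in absolute value to each $D_j$. Every strand now passes through a central lane of an adjustable bundle.

The remaining part of $D_j$ comes from arcs of the box, and belongs to $G$ by (2). Change the setting of one of these central lanes of $S_j$ so as to cancel it. By Lemmas 5 and 7 the error is at most $2E^2\delta_q$. No other $D_l$ is affected.

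Altogether,

$$|D_j-(-1)^{j-1}\gamma_j|\le(2q^2+2E^2)\,2^{-q}\gamma_j\le\tfrac12\gamma_j \tag{5}$$

for large $q$, since $E$ is polynomial in $q$.

Now $D_q$ is the cost of a simple cycle, so $D_q\ne0$ by independence. By (5), $\gamma_q>0$, and by (4) all $\gamma_j$ are positive. Finally, (4) and (5) give

$$(-1)^{j-1}D_j\ge\tfrac12\gamma_j>\tfrac32\,q\,2^{-q}\gamma_j\ge\sum_{l>j}|D_l| .$$

Thus the wall is alternating, and Lemma 4 completes the proof. ∎

**Corollary 1.** *For every sufficiently large $n$ there is a Möbius grid with at most $n$ nodes on which*

(a) *every independent real cost vector has $\beta(c)\ge2^{n^{1/41}}$;*

(b) *every independent integer cost vector has an entry of absolute value at least $2^{n^{1/41}}$.*

**Proof.** Take $L=\lceil n^{1/41}\rceil+1$. The grid of Theorem 2 needs only $O(L^{40})$ nodes, which is at most $n$ for large $n$. This gives (a). For integer costs, (1) implies $|D_1|\ge2^{q-1}=4^L$. So some arc has a cost of absolute value at least $4^L/n\ge2^L$. ∎

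**Corollary 2.** *For a fixed closed surface, the following are equivalent.*

(i) *The surface is orientable.*

(ii) *The networks on it have polynomially bounded independent integer costs.*

(iii) *Polynomially bounded integer costs on these networks have arbitrarily small independent perturbations for which $\beta$ is polynomially bounded.*

**Proof.** Theorem 1 and its proof show that (i) implies (ii) and (iii). Every non-orientable surface contains a Möbius strip, and hence all Möbius grids. By Corollary 1, (ii) then fails, and (iii) fails already for $c=0$. ∎

**Corollary 3.** *If a network has the grid of Theorem 2 as a minor, then $\beta(c)\ge2^L-1$ for all independent $c$.*

**Proof.** Normalize on spanning trees of the contracted sets. Simple cycles of the grid lift to simple cycles of the same cost, so the grid inherits independent costs. Its alternating wall has degrees at most three, and therefore lifts to a wall with the same values $D_j$. ∎

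## 6. Example and some comments

Take a wall of order 5 with $(D_1,\dots,D_5)=(16,-8,4,-2,1)$. The cost curve of $H_5$ has the single slope 0. That of $H_3$ has slopes $-6,2$, and that of $H_1$ has slopes $-30,-22,6,14$.

The wall itself is planar. In the plane, suitable independent costs avoid all deep alternating walls, whereas on the Möbius strip none do. The twist is essential in Section 5.3. On a cylinder, a left finger traverses its lanes in the same directions as a right finger, so differences of subset sums cannot be realized.

Möbius grids have degrees at most four. They are projective-planar, and so have no $K_7$ minor. Hence bounded degree and an excluded minor together do not guarantee polynomially bounded weights with nonzero circulation.

The proof produces a cost curve with $2^L$ slopes. So on these grids, for any independent costs, the successive shortest path method also needs $2^L$ augmentations for suitable bounds and terminals.

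In Theorem 2 the bounds and the starting potentials are chosen after the costs. The start is a natural one, being optimal for a problem which differs only in the bounds along one path. We have not proved the lower bound for a start prescribed in advance, such as $U=0$. Nor does the theorem apply to perturbations chosen after the bounds, as in [2], or to tie-breaking rules which depend on the run. No attempt was made to optimize the exponent $1/41$.
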